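\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{plain}
\newtheorem{result}{Result}

\newcommand{\TEDSC}{\textsc{TEDSC}}
\newcommand{\lifeTEDSC}{\mbox{$\tau$-\textsc{TEDSC}}}
\renewcommand{\O}{\mathcal{O}}

\title{Short Proofs for Schedule Completion:\\ From Stars to Bidirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Temporally Edge Disjoint Schedule Completion} (\TEDSC) problem asks whether $k$ temporal walks in a directed graph can cover a set $D$ of time-stamped edges without two walks taking the same edge at the same time.
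D\"oring, Mohrin, and Skretas proved that \TEDSC{} is solvable in polynomial time, and that the variant in which each walk lives for at most $h$ time steps is solvable in polynomial time on every fixed bidirected star.
We give simpler proofs of both theorems with the same bounds.
For the first, we link demands by an ordinary maximum flow.
For the second, we replace four rerouting procedures and a potential argument by a single exchange.
This exchange needs only that every vertex has equal in- and out-degree.
Hence the time-bounded variant is solvable in polynomial time on every fixed bidirected graph, which answers their question about trees.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A railway operator who has promised certain departures must decide how many trains are needed to run them.
Trains may travel empty between two promised departures, but then they occupy tracks that other trains may need.
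\citet{DMS} model this task as follows.
The rail network is a directed graph $G$ with $n$ vertices and $m$ edges.
A \emph{demand} $(u,v,t)$ requires that some train takes the edge $(u,v)$ at time step $t$.
Trains are temporal walks, and a \emph{schedule} is a set of temporal walks no two of which take the same edge at the same time.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textsc{Temporally Edge Disjoint Schedule Completion} (\TEDSC)\\[0.5ex]
\emph{Input:} A directed graph $G$, a set $D$ of demands, and an integer $k$.\\
\emph{Problem:} Can a schedule of at most $k$ walks cover every demand?
}}
\end{center}

Crews cannot work indefinitely.
The variant \lifeTEDSC{} therefore has a further input $h$ and requires each walk to fit into $h$ consecutive time steps.
This variant is NP-hard in general \citep{DMS}.

The rest of Section~\ref{sec:intro} states our results and their sources.
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:compact} proves a normal form shared by both problems.
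We solve \TEDSC{} in Section~\ref{sec:flow} and treat \lifeTEDSC{} in Section~\ref{sec:lifespan}.
Section~\ref{sec:conclusion} lists open questions.

\subsection{Our Contribution}

We reprove the two exact polynomial-time theorems of \citet{DMS}, their Results~1 and~8, without using any of their lemmas.
We do not revisit their hardness, FPT, or approximation results.

\begin{result}
\TEDSC{} is decidable in polynomial time, by one maximum flow computation on a network with $\O(n^2k|D|)$ vertices and $\O((n+m)nk|D|)$ edges.
\end{result}

These are the bounds of their Theorem~4.8.
Their proof builds a time-expanded network with lower bounds, replaces long idle periods by reachability edges, and then invokes the reduction from lower bounds to maximum flow.
We need neither lower bounds nor reachability edges, and we do not distinguish long idle periods from short ones.
The gain here is modest, as the original argument is not long.

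The main simplification concerns stars.
Call $G$ \emph{balanced} if each vertex has equal in- and out-degree.
Every bidirected graph is balanced.

\begin{result}
On balanced graphs, \lifeTEDSC{} is decidable in $(n+|D|)^{\O(m)}$ time.
In particular, it is decidable in $(n+|D|)^{\O(n)}$ time on bidirected stars and, more generally, on bidirected trees.
\end{result}

Both the original proof and ours show that few walks need to be alive at once and then search over their configurations.
\citet[Section~6.3]{DMS} reach a bound of $22(n-1)$ walks on stars through four procedures that reroute walks, a potential that shows termination, and nine lemmas.
We observe instead that $2m$ walks can cover \emph{every} edge at \emph{every} step of a window of $2h$ time steps.
A minimum schedule thus has at most $2m$ walks inside such a window, or we could trade them for these.
On stars, this gives the bound $4(n-1)$.
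It also settles the extension to trees, which they left open.

\subsection{Related work}

The problems are due to \citet{DMS}, and we know of no other proofs of the two theorems.
We keep three of their ideas: flows in a time-expanded graph, the fact that $(n-1)k$ steps suffice to reposition all trains, and a search over states that record the position and age of each train.

Counting vehicles as the number of trips minus the number of links between trips goes back to the tanker problem of \citet{DF}, where empty trips do not compete for tracks.
Section~\ref{sec:flow} combines this count with the time-expanded graph.
\citet{Deligkas} and \citet{QT} study exact covers of a temporal graph by walks, a setting without empty trips.

Our exchange resembles an argument from geometric covering.
A bounded region can be covered entirely by a few objects, so an optimal cover has few objects there, which permits enumeration or a sweep \citep{HM,Gonzalez}.
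The additional point in our setting is that the replacement must remain disjoint from all other walks.
Occupying every edge of a balanced graph at every step with $m$ circulating vehicles is also a known construction.
It appears, for example, in periodic aircraft routing \citep{MPT}.

\section{Preliminaries}
\label{sec:prelim}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]=[1,b]$.
The graph $G=(V,E)$ is directed.
It is \emph{bidirected} if the reverse of each edge is an edge.
A \emph{bidirected tree} or \emph{star} arises from an undirected one by taking each edge in both directions.
Time steps are encoded in binary.
Running times count arithmetic operations on them at unit cost, so the bit complexity is larger by a factor polynomial in their length.

\subsection{Temporal Walks}

Let $\Lambda$ be the latest time of a demand.
A \emph{temporal edge} is a triple $(u,v,t)$ with $(u,v)\in E$ and $t\in[\Lambda]$.
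A \emph{temporal walk}, or simply \emph{walk}, is a nonempty sequence of temporal edges with strictly increasing times in which each edge begins where the previous one ends.
Between two of its edges, a walk \emph{waits} at their common vertex.
Let $\alpha(p)$ and $\omega(p)$ be the times of the first and last edge of a walk $p$.
Its \emph{lifespan} is $\tau(p)=\omega(p)-\alpha(p)+1$, and it is \emph{active} at the steps in $[\alpha(p),\omega(p)]$.
Walks are \emph{temporally edge disjoint} (TED) if no two of them share a temporal edge.

\subsection{Network Flows}

We use two textbook facts \citep{FF}.
In a network with integer or infinite capacities and finite maximum flow value $\varphi$, an integral maximum flow can be found with at most $\varphi$ augmentations, each in linear time.
In an acyclic network, an integral flow of value $\varphi$ is the sum of $\varphi$ source-sink paths.
Networks may have parallel edges.

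\section{Compact Schedules}
\label{sec:compact}

A schedule is \emph{feasible} if it has at most $k$ walks, covers $D$, and, in the case of \lifeTEDSC, has only walks of lifespan at most $h$.
We assume $1\le k<|D|$ and $h\ge1$, since all other instances are trivial.
As $\Lambda$ may be exponential in the input size, we first select the time steps that matter.
Let $R$ be the set of times of the demands, and let
\[
T=[\Lambda]\cap\bigcup_{r\in R}\,[r,\;r+(n-1)k].
\]
Then $R\subseteq T$ and $|T|\le nk|D|$.
For $t\in T$, let $t^+$ be the next larger element of $T\cup\{\Lambda+1\}$.

\begin{definition}[Compact schedule]
A schedule is \emph{compact} if each of its walks starts with a demand and takes edges only at times in $T$.
\end{definition}

\begin{lemma}
\label{lem:compact}
For both \TEDSC{} and \lifeTEDSC, every feasible schedule can be turned into a compact feasible schedule with no more walks.
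\end{lemma}

\begin{proof}
Discard the walks that contain no demand, and trim the others so that they start and end with a demand.
Then do the following for each pair $r<r'$ of consecutive elements of $R$.

The edges that a walk takes strictly between $r$ and $r'$ form a subwalk.
Delete closed subwalks from it until at most $n-1$ edges remain.
Once this is done for all walks, at most $(n-1)k$ steps strictly between $r$ and $r'$ are in use, say $t_1<\dots<t_j$.
Move all edges at time $t_i$ to time $r+i$, simultaneously for all $i$.
Since $r<r+i\le t_i<r'$, the used steps remain distinct and in the same order.
Hence the walks remain walks and remain TED, and the new times lie in $T$.

No demand is moved or deleted.
In particular, no lifespan changes after the trimming.
\end{proof}

\section{Solving TEDSC by Linking Demands}
\label{sec:flow}

Suppose that each demand starts out with a train of its own.
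Whenever a train can continue from one demand to a later one, we save a train.
The following network counts these savings.

\begin{definition}[Link network]
The network $N$ has a source $s$, a sink $z$, and a vertex $v_t$ for all $v\in V$ and $t\in T\cup\{\Lambda+1\}$.
For each $t\in T$, it has
\begin{itemize}
\item a \emph{waiting edge} $(v_t,v_{t^+})$ of infinite capacity for each $v\in V$,
\item a \emph{moving edge} $(u_t,v_{t^+})$ of capacity $1$ for each temporal edge $(u,v,t)\notin D$, and
\item a \emph{sink edge} $(u_t,z)$ and a \emph{source edge} $(s,v_{t^+})$, both of capacity $1$, for each $(u,v,t)\in D$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:flow}
A \TEDSC{} instance has a feasible schedule if and only if $N$ has a flow of value at least $|D|-k$.
Hence \TEDSC{} is decided in polynomial time by one maximum flow computation on a network with $\O(n^2k|D|)$ vertices and $\O((n+m)nk|D|)$ edges.
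\end{theorem}

\begin{proof}
($\Rightarrow$)\quad
By Lemma~\ref{lem:compact}, there is a compact feasible schedule $S$.
Suppose that a walk of $S$ covers the demand $d$, and that the next demand it covers is $d'$.
This gives an $s$-$z$-path that takes the source edge of $d$, follows the walk along moving and waiting edges, and ends with the sink edge of $d'$.
As $S$ is TED, no two of these paths share an edge of capacity $1$.
A walk with $j\ge1$ demands gives $j-1$ paths, so together they form a flow of value $|D|-|S|\ge|D|-k$.

($\Leftarrow$)\quad
The network is acyclic, so an integral maximum flow splits into $\varphi\ge|D|-k$ paths.
Each path leads from the source edge of a demand $d$ to the sink edge of a strictly later demand $d'$.
Its moving edges connect $d$ to $d'$ by a temporal walk, and we call $d'$ the successor of $d$.
By the capacities, each demand has at most one successor and is the successor of at most one demand.
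Thus $D$ splits into $|D|-\varphi\le k$ chains, possibly of a single demand.
Concatenating along each chain gives a temporal walk.
These walks use each demand exactly once and, by the capacities, each other temporal edge at most once.

Finally, $N$ has $n(|T|+1)+2$ vertices and $(n+m)|T|+|D|$ edges, and its maximum flow value is at most $|D|$.
The bounds follow from $|T|\le nk|D|$ and $k<|D|$.
\end{proof}

\section{Solving Lifespan-Constrained TEDSC}
\label{sec:lifespan}

We first show that a minimum schedule on a balanced graph has at most $2m$ active walks at any time.
We then find such a schedule by a shortest path computation.

\subsection{Bounding Active Walks using Shuttles}

\begin{lemma}
\label{lem:shuttles}
Let $G$ be balanced and let $I\subseteq[\Lambda]$ be an interval of at most $h$ steps.
There is a schedule of at most $m$ walks, each of lifespan at most $h$, that uses exactly the temporal edges with times in $I$.
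\end{lemma}

\begin{proof}
We may assume that $I=[a,b]$ is nonempty.
At each vertex, match the entering edges bijectively to the leaving edges.
This defines a permutation $\pi$ of $E$ such that $\pi(e)$ begins where $e$ ends.
For each $e\in E$, take the walk that traverses $\pi^i(e)$ at time $a+i$ for $i=0,\dots,b-a$.
As $\pi^i$ is a permutation, each edge is taken by exactly one of these walks at time $a+i$.
\end{proof}

In a bidirected graph, $\pi$ can simply reverse each edge, so each walk shuttles back and forth between two neighbors.

\begin{lemma}
\label{lem:exchange}
Let $S$ be a feasible schedule of minimum size for a \lifeTEDSC{} instance on a balanced graph, and let $t\in[\Lambda]$.
Then at most $2m$ walks $p\in S$ have $\alpha(p)\in[t-h,t]$.
In particular, at most $2m$ walks are active at time $t$.
\end{lemma}

\begin{proof}
Let $W=[t-h,t+h-1]\cap[\Lambda]$.
Delete from every walk $p\in S$ all temporal edges with times in $W$.
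\begin{itemize}
\item If $\alpha(p)<t-h$, then $\omega(p)<t$, so $p$ loses only a suffix, possibly empty.
\item If $\alpha(p)>t$, then $p$ loses only a prefix, possibly empty or all of $p$.
\item If $\alpha(p)\in[t-h,t]$, then $\omega(p)\le t+h-1$, so $p$ disappears.
\end{itemize}
No walk is cut in two.
What remains is a schedule with lifespans at most $h$ that covers all demands outside $W$ and uses no time step of $W$.
Split $W$ into two intervals of at most $h$ steps, and add the walks of Lemma~\ref{lem:shuttles} for both.
The result is again TED, respects the lifespan bound, and covers all of $D$.
We added at most $2m$ walks, so by the minimality of $S$, at most $2m$ walks disappeared.
\end{proof}

\subsection{Sweeping over Time}

An \emph{action} is either an edge $(u,v)$, which begins at $u$ and ends at $v$, or a vertex $v$, which stands for waiting and both begins and ends at $v$.
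We describe an active walk by its starting time and its current action.

\begin{definition}[States and runs]
Fix an integer $w\ge1$.
A \emph{token} at time $t\in T$ is a pair $(a,x)$ of a time $a\in R$ with $a\le t<a+h$ and an action $x$.
It is \emph{new} if $a=t$, and \emph{old} otherwise.

A \emph{state} at time $t$ is a multiset of at most $w$ tokens at time $t$ in which each edge occurs at most once as an action, and each edge demanded at time $t$ does occur.

A state $Y$ at time $t^+\in T$ \emph{follows} a state $X$ at time $t$ if each old token $(a,y)$ of $Y$ can be assigned its own token $(a,x)$ of $X$ such that $x$ ends where $y$ begins.

A \emph{run} consists of one state for each $t\in T$, each following the previous one.
Its \emph{cost} is the total number of new tokens in its states.
\end{definition}

\begin{lemma}
\label{lem:runs}
Consider a \lifeTEDSC{} instance on any graph.
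\begin{enumerate}
\item[(a)] If there is a run of cost at most $k$, then there is a feasible schedule.
\item[(b)] If a compact feasible schedule $S$ has at most $w$ active walks at every time step, then there is a run of cost $|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)
The assignments between consecutive states partition the tokens of the run into chains.
Since $\min T=\min R$, the first state has only new tokens.
So every chain starts with a new token, and there are at most $k$ chains.
The tokens of a chain have the same first entry $a$, so their times lie in $[a,a+h-1]$.
Hence the edges among their actions, taken at these times, form a walk of lifespan at most $h$, unless there are no such edges.
By the definition of a state, these walks are TED and cover $D$.

(b)
For $t\in T$, let $X_t$ contain one token $(\alpha(p),x)$ for each $p\in S$ that is active at $t$.
Here $x$ is the edge that $p$ takes at time $t$, or else the vertex at which it waits.
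Compactness gives $\alpha(p)\in R$, so $X_t$ is a state by the assumptions on $S$.
Suppose that $p$ has an old token in $X_{t^+}$.
Then $\alpha(p)\le t$, because $\alpha(p)\in T$, so $p$ also has a token in $X_t$.
As $p$ does not move strictly between $t$ and $t^+$, its action at $t$ ends where its action at $t^+$ begins.
Thus $X_{t^+}$ follows $X_t$.
Each walk contributes exactly one new token.
\end{proof}

\begin{theorem}
\label{thm:balanced}
On balanced graphs, \lifeTEDSC{} is decidable in $(n+|D|)^{\O(m)}$ time.
\end{theorem}

\begin{proof}
Set $w=2m$, and accept if there is a run of cost at most $k$.
By Lemma~\ref{lem:runs}(a), we accept only feasible instances.
Conversely, a feasible instance has a feasible schedule of minimum size that is compact, by Lemma~\ref{lem:compact}.
By Lemma~\ref{lem:exchange}, this schedule has at most $w$ active walks at any time, so we accept by Lemma~\ref{lem:runs}(b).

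There are at most $|D|(n+m)$ tokens at each time, and hence at most $(|D|(n+m)+1)^w$ states.
Testing whether one state follows another means testing inclusion between two multisets of at most $w$ pairs, each made of a starting time and a vertex.
A cheapest run is therefore a shortest path through $|T|\le n|D|^2$ layers of states, where each state costs its number of new tokens.
As $m\le n^2$, we can build this acyclic graph and find the path in $(n+|D|)^{\O(w)}$ time.
\end{proof}

A bidirected tree is balanced and has $m=2(n-1)$ edges, so we obtain the star theorem of \citet{DMS} together with its extension to trees.

\begin{corollary}
On bidirected trees, and in particular on bidirected stars, \lifeTEDSC{} is decidable in $(n+|D|)^{\O(n)}$ time.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We derived both exact polynomial-time theorems for schedule completion from one normal form, followed by a flow in one case and by an exchange and a sweep in the other.
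The exchange shows that the tractability of \lifeTEDSC{} on fixed stars comes from their balanced degrees and not from the presence of a center.

Two questions remain.
First, is \lifeTEDSC{} solvable in polynomial time on every fixed directed graph?
Lemma~\ref{lem:exchange} fails without balance.
On the directed path $u\to v\to y$, take the demands $(u,v,i)$ and $(v,y,k+i)$ for $i\in[k]$, and let $h=k+1$.
This instance is feasible, but in every feasible schedule each of the $k$ walks covers one demand of each kind, so all of them are active at time $k$.
Second, the exponent of our running time grows with the network.
We do not know whether \lifeTEDSC{} on balanced graphs is fixed-parameter tractable with respect to $m$.

\end{document}
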